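\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[comma]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{theorem}{section}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\bR{{\mathbb R}}
\newcommand\bB{{\mathbb B}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cS{\mathcal{S}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\bU{\mathbf{U}}
\newcommand\1{{\bf 1}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Leb{\mathrm{Leb}}
\newcommand\law{\mathcal{L}}
\newcommand\eps{\varepsilon}

\title[When do calibration and independence verify a risk model?]{When Do Calibration and Independence Verify a Risk Model? A Lyapunov Exponent Criterion for Stationary Data}
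\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
A correct model for the conditional distribution of losses has independent, uniform probability integral transforms (PITs). We ask when the converse holds for stationary data. The answer depends on a number $\Lambda^*\geq0$ computed from the predictor alone, which measures the worst-case sensitivity of its simulated paths to their initial state. For smooth, non-degenerate moving-window predictors with positive, uniformly dominated densities, we prove that the model's own law is the only stationary law with i.i.d.\ uniform PITs if and only if $\Lambda^*=0$. For the same class, as the data law approaches that of the model, the largest Kullback--Leibler forecast error compatible with exactly i.i.d.\ uniform PITs tends to the sum of the model's positive Lyapunov exponents. When this sum is positive, the value at risk at any prescribed level can be wrong although every PIT test is passed. The `if' part is a form of the invariance principle of ergodic theory. It holds for continuously differentiable recursive predictors under logarithmic moment conditions, and covers GARCH(1,1) and smoothed historical simulation.

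\medskip\noindent\textsc{JEL classification:} C12\ C22\ C52\ C53\ G17

\noindent\textsc{Key words:} Backtesting, value at risk, probability integral transform, prequential statistics, Lyapunov exponents.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
At time $k-1$ an internal risk model issues a distribution function $\hat F_k$ for the next loss $Y_k$. Its value at risk (VaR) at level $\beta$ is the $\beta$-quantile of $\hat F_k$, and the \emph{probability integral transform} (PIT)
\[ U_k=\hat F_k(Y_k)\]
records the exceedances at all levels at once. If $\hat F_k$ is continuous and is the true conditional distribution, the $U_k$ are independent and uniform \citep{ros52,daw84}. Checking this is the standard way to evaluate a model \citep{dgt98}, and US banks report their PITs to the regulator for that purpose \citep{gm20}.

\citet{dav16} asked how we can tell that a risk forecast is correct, and stressed that calibration and independence are only necessary conditions. The obstacle is the existence of `nonsense' predictors, which pass the tests while having little to do with the data \citep{em04,he14}; see \citet{gbr07}, \citet{mw11} and \citet{tay20} for the corresponding debate about distributional forecasts. Davis suggested that the missing diagnostic should be a function of the predictor alone, built from its derivatives with respect to the data, and left the matter open. In this paper we find such a diagnostic. For a natural class of predictors it decides exactly whether the tests are sufficient.

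There may seem to be nothing to decide when the predictor uses only the past of the series itself. From a fixed initial state the map from data to PITs is one-to-one, so the joint law of the PITs determines that of the data \citep[cf.][]{tsy11}. But that joint law cannot be recovered from a single record. A long record reveals the limiting frequencies of finite patterns, that is, a stationary law, and in this limit the initial state is lost. Among stationary laws the converse can fail even for a Gaussian autoregression, as we show in Section \ref{nonsense}.

What matters is how the model behaves when it is used as a simulator. Feed it i.i.d.\ uniform variables, perturb its initial state, and let $\Lambda^*$ be the worst-case exponential rate at which volumes of perturbations grow. Our main result, Theorem \ref{thm:main}, concerns predictors that use a finite moving window, are smooth and non-degenerate, and have positive, uniformly dominated densities. It has three parts.

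\smallskip\noindent(i) Independence and uniformity of the PITs imply correctness, for all stationary data, if and only if $\Lambda^*=0$.

\noindent(ii) For stationary data whose law approaches that of the model, the largest forecast error that is completely invisible in the PITs tends to the sum of the model's positive Lyapunov exponents. Error is measured by Kullback--Leibler divergence.

\noindent(iii) If that sum is positive, the hidden error can be placed in the VaR at any prescribed level.

\smallskip
The sufficiency half of (i), and the upper bound in (ii), are a version of the \emph{invariance principle}: without positive exponents, a stationary solution of a random recursion cannot anticipate its noise. This principle is due, for matrices and diffeomorphisms, to \citet{led86}, \citet{cra93} and \citet{av10}. An entropy proof was given by \citet{ty19}; see \citet{brh26} for recent developments. Our maps are neither invertible nor confined to a compact space, so we include a short proof along the lines of \citet{rue78}.

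The main new work is in the opposite direction. Given \emph{any} model in our class with a positive exponent, we must construct data on which it is wrong and its PITs are nevertheless \emph{exactly} i.i.d. The usual source of additional invariant measures, the horseshoe of \citet{kat80}, requires all exponents to be non-zero, and we make no such assumption. We use a coding argument instead. An unstable model keeps generating information about its state which its past PITs do not reveal, and we write that information into its future PITs without changing their law. We have not found this converse, or the use of Lyapunov exponents to decide the sufficiency of PIT tests, in the literature.

Section \ref{sec:pred} defines predictors and their sensitivity. Section \ref{sec:stable} treats stable predictors, with applications to standard risk models and to individual data sequences. Section \ref{sec:exact} contains the main theorem, and Section \ref{sec:scope} describes its limits. Two lemmas are proved in the appendices.

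\section{Predictors and their sensitivity}\label{sec:pred}
We write $H$, $I$ and $\KL$ for entropy, mutual information and Kullback--Leibler divergence, $\law$ for a law, and $x_i^j$ for $(x_i,\ldots,x_j)$. We use the chain rules for these quantities, their continuity along increasing $\sigma$-fields, and the inequality
\begin{equation}\label{dv}
\KL(\eta\,\|\,\eta')\geq\int\phi\,d\eta-\log\int e^\phi\,d\eta';
\end{equation}
see \citet{gra11}.

\subsection{Runs and errors}
\begin{definition}\label{def:pred}
A \emph{predictor} consists of continuous, strictly increasing distribution functions $\hat F(\cdot\,|z)$ on $\bR$, indexed by a state $z\in\bR^m$, and an updating map $G$. In state $Z_{k-1}$ it forecasts $\hat F_k=\hat F(\cdot\,|Z_{k-1})$, observes $Y_k$, and moves to $Z_k=G(Z_{k-1},Y_k)$. It is a \emph{moving-window} predictor if $G(z,y)=(z_2,\ldots,z_m,y)$.
\end{definition}

Let $Q(z,u)$ be the $u$-quantile of $\hat F(\cdot\,|z)$ and put $\Psi(z,u)=G(z,Q(z,u))$. For any data whatever,
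\begin{equation}\label{loop}
Y_k=Q(Z_{k-1},U_k),\qquad Z_k=\Psi(Z_{k-1},U_k).
\end{equation}
We assume throughout that $Q$, $\Psi$ and the Jacobian $J=D_z\Psi$ are continuous on $\bR^m\times(0,1)$, and that $L(u)=\max(1,\sup_z\|J(z,u)\|)$ satisfies $\int_0^1\log L(u)\,du<\infty$.

A \emph{stationary run} is a stationary process $(Z_k,U_k)_{k\in\mathbb Z}$ satisfying \eqref{loop}, with $\bE\log^+|Z_0|<\infty$ and $\bE\log L(U_1)<\infty$. We denote by $\cS$ the set of laws of stationary runs whose PITs are i.i.d.\ uniform, with the topology of weak convergence. On such a run every test based on the PITs behaves exactly as it would for a correct model.

Let $\cG_k=\sigma(Z_j,U_j:j\leq k)$ and $\cU_k=\sigma(U_j:j\leq k)$. For a moving-window predictor $\cG_k$ is just the history of the losses. For a stationary run with law $\nu$ define
\begin{align*}
K(\nu)&=\bE\,\KL\big(\law(Y_1|\cG_0)\,\|\,\hat F_1\big)=\bE\,\KL\big(\law(U_1|\cG_0)\,\|\,\Leb\big),\\
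D(\nu)&=\bE\,\KL\big(\law(U_1|\cU_0)\,\|\,\Leb\big).
\end{align*}
Thus $K$ is the \emph{forecast error}, and $K=0$ means that the forecasts are the true conditional distributions. The quantity $D$ is the error visible in the PITs, and $D(\nu)=0$ if and only if $\nu\in\cS$.

\subsection{Sensitivity}
Let $M_n(z)$ be the derivative with respect to $z$ of the state reached from $z$ after $n$ steps of \eqref{loop}, with $U_1,\ldots,U_n$ held fixed. For a matrix $M$ with singular values $s_i$ put
\[\Gamma(M)=\prod_{i=1}^m\max(1,s_i)=\max_{0\leq j\leq m}\|\wedge^jM\|.\]
This function is submultiplicative, and
\begin{equation}\label{dom}
0\leq\log\Gamma(M_n(z))\leq m\sum_{k=1}^n\log L(U_k).
\end{equation}

\begin{definition}
The \emph{sensitivity of a stationary run} $\nu$ and the \emph{sensitivity of the predictor} are
\[\Lambda(\nu)=\inf_n\frac1n\,\bE_\nu\log\Gamma(M_n(Z_0)),\qquad
\Lambda^*=\inf_n\frac1n\,\bE\sup_z\log\Gamma(M_n(z)),\]
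where in the second formula the $U_k$ are i.i.d.\ uniform. The predictor is \emph{stable} if $\Lambda^*=0$.
\end{definition}

By subadditivity both infima are limits. For ergodic $\nu$, $\Lambda(\nu)$ is the sum of the positive Lyapunov exponents. Clearly $\Lambda(\nu)\leq\Lambda^*$ for $\nu\in\cS$. No data enter the definition of $\Lambda^*$.

\subsection{A `nonsense' predictor that responds to the data}\label{nonsense}
Let $Y_k=aY_{k-1}+\xi_k$ be stationary, with $0<a<1$ and standard normal innovations, and consider the forecast $N(Y_{k-1}/a,\,1/a^2)$. Its standardised residuals are $aY_k-Y_{k-1}$. Up to sign these are the innovations of the time-reversed process, so they are i.i.d.\ standard normal. This is the familiar all-pass phenomenon \citep{bdt01}. The PITs are therefore i.i.d.\ uniform, whereas
\[K=\log(1/a)=\Lambda^*.\]
With $\Phi$ the normal distribution function, the conditional probability of exceeding the $\beta$-VaR is
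\[1-\Phi\Big(\frac{(1-a^2)Y_{k-1}+\Phi^{-1}(\beta)}{a}\Big).\]
As $a\downarrow0$ it approaches the indicator of $\{Y_{k-1}<-\Phi^{-1}(\beta)\}$. We recover the coin-tossing predictor of \citet{em04}, with yesterday's loss as the coin.

The derivative of this forecast with respect to the data is $1/a$, while that of the correct forecast is $a$. The rule tentatively proposed by \citet[\S5.3]{dav16}, to prefer the larger derivative, would choose wrongly here. Derivatives are the right ingredient, but the danger lies in excessive sensitivity.

\section{Stable predictors}\label{sec:stable}
\begin{theorem}\label{thm:upper}
For every stationary run, $D(\nu)\leq K(\nu)\leq D(\nu)+\Lambda(\nu)$. In particular a stable predictor is correct on every run in $\cS$.
\end{theorem}

\begin{proof}
The chain rule gives $K=D+\iota$, where $\iota=I(U_1;\cG_0|\cU_0)$. We show that $\iota\leq\Lambda(\nu)$.

Fix $N$. Let $\bU_j=U_{(j-1)N+1}^{jN}$, and let $A_j$ be the cell containing $Z_{jN}$ in the dyadic grid of mesh $r$. The logarithmic moment gives $H(A_0)<\infty$. The numbers $a_j=H(A_0^j|\cU_{jN})$ are finite and non-negative, and
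\[a_j-a_{j-1}=H(A_j|A_0^{j-1},\cU_{jN})-I(A_0^{j-1};\bU_j|\cU_{(j-1)N}).\]
By stationarity the first term on the right is at most $H(A_1|A_0,\bU_1)$, and the second increases to $I(A_{-\infty}^0;\bU_1|\cU_0)$. Since $a_j$ cannot tend to $-\infty$,
\begin{equation}\label{balance}
I(A_{-\infty}^0;\bU_1|\cU_0)\leq H(A_1|A_0,\bU_1).
\end{equation}
As $r\downarrow0$ the left side increases to $I(\cG_0;\bU_1|\cU_0)$. This equals $N\iota$, by the chain rule and the identity $\cG_0\vee\cU_k=\cG_k$ for $k\geq0$.

The right side of \eqref{balance} is at most the expected logarithm of the number of cells met by the $N$-step image of the cell $A_0$. For every $r$ this number is at most $c_m\prod_{k=1}^NL(U_k)^m$, with $c_m$ depending only on $m$. For small $r$ the image lies within distance $r$ of its linear approximation at $Z_0$, so the number is then at most $c_m\Gamma(M_N(Z_0))$. Fatou's lemma gives
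\[N\iota\leq\log c_m+\bE\log\Gamma(M_N(Z_0)).\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Examples}
In each of the following cases $\|M_n(z)\|$ grows at most linearly in $n$, uniformly in $z$ and in the PITs. Hence the predictor is stable, and $K=D$ on every stationary run, whether or not it belongs to $\cS$. The whole forecast error can be read from the PITs. Below, $F_0$ is a distribution function with a positive continuous density.

\subsubsection{GARCH(1,1) and exponential weighting} Take the log-variance as the state, so that $\hat F(y|z)=F_0(ye^{-z/2})$. With $\epsilon=F_0^{-1}(u)$ and parameters $\omega,a\geq0$, $b>0$, we have $\Psi(z,u)=\log(\omega+(a\epsilon^2+b)e^z)$. Thus $0<J\leq1$.

\subsubsection{Historical simulation} Suppose a moving-window predictor has quantiles that are increasing in each past loss and move by $c$ when $c$ is added to all of them. Then $J$ is a stochastic matrix, and so is $M_n$. An example is smoothed historical simulation, $\hat F(y|z)=m^{-1}\sum_iF_0(y-z_i)$.

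\subsubsection{Filtered historical simulation} Apply the second predictor to the standardised losses $\epsilon_k$ of the first. Then $J$ is block triangular, with diagonal blocks as above. The remaining block is bounded because the derivative of the new log-variance in $\epsilon$ is at most $\sqrt{a/b}$ in absolute value.

\subsection{Individual data sequences}
In the prequential spirit, stationarity can be replaced by conditions on the observed record.

\begin{corollary}\label{cor:path}
Run the predictor on any sequence $y_1,y_2,\ldots$. Suppose that $n^{-1}\sum_{k\leq n}\log^+|z_k|$ is bounded, and that for each $j$ the empirical distribution of the blocks $u_{k+1}^{k+j}$ converges to the uniform law on $(0,1)^j$. Let $\hat q_k=Q(z_{k-1},\beta)$. If $h_k$ is a fixed continuous function of a fixed number of the states and losses preceding time $k$, with $|h_k|\leq1$, then
\[\limsup_{n\to\infty}\Big|\frac1n\sum_{k\leq n}h_k\,(\1_{(y_k\leq\hat q_k)}-\beta)\Big|\leq\sqrt{\Lambda^*/2}.\]
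\end{corollary}

\begin{proof}
The empirical laws of the shifts of $(z_k,u_k)$ are tight, and each limit point $\nu$ belongs to $\cS$. Along the corresponding subsequence the average tends to $\bE_\nu[h_1(\bP_\nu[U_1\leq\beta|\cG_0]-\beta)]$. By the inequalities of Pinsker and Jensen this is at most $\sqrt{K(\nu)/2}$ in absolute value. Apply Theorem \ref{thm:upper}.
\end{proof}

Let $g$ be continuous and strictly increasing with values in $[0,1]$. The quantile score $S(x,y)=(\1_{(y\leq x)}-\beta)(g(x)-g(y))$ satisfies
\[S(x,y)-S(x',y)\leq(\1_{(y\leq x)}-\beta)(g(x)-g(x')).\]
So, on a record satisfying the hypotheses of the corollary, no rival VaR forecast given by a continuous function of a finite window can beat a stable predictor in long-run average score.

\section{The exact criterion}\label{sec:exact}
\begin{definition}\label{def:reg}
A moving-window predictor is \emph{regular} if the following hold.

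\noindent{\rm(R1)} $Q$ is $C^\infty$ in $z$, and $\int_0^1\log^+\sup_z\|D_z^sQ(z,u)\|\,du<\infty$ for each $s\geq1$.

\noindent{\rm(R2)} $\hat F(\cdot\,|z)$ has a density with $0<\hat f(y|z)\leq w(y)$, where $w$ is bounded and $\int(1+\log^+|y|)\,w(y)\,dy<\infty$.

\noindent{\rm(R3)} $\log|\partial Q/\partial z_1|$ is integrable with respect to $W\otimes\Leb$, where $W(dz)=\prod_iw(z_i)\,dz$.
\end{definition}

Condition (R3) says that the oldest observation in the window really is used. Conditions (R1) and (R2) hold for $Q(z,u)=g(z)+\sigma(z)F_0^{-1}(u)$ when $F_0$ is normal or Student, $g$ and $\sigma$ are bounded with all their derivatives, and $\inf\sigma>0$.

When \eqref{loop} is driven by fresh uniform variables, $Z$ is a Markov chain whose $m$-step transition law has a positive density and is dominated by $W$. It therefore has a unique invariant law $\pi$. This law is equivalent to Lebesgue measure and satisfies $\pi\leq W$. We call the corresponding ergodic run $\mu\in\cS$ \emph{the model's own law}. It is the only stationary run with $K=0$.

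If $U$ is uniform and $Y=Q(Z,U)$, then however $Z$ depends on $U$,
\begin{equation}\label{tail}
\bP[|Y|>t]\leq\int_{|y|>t}w(y)\,dy,
\end{equation}
because $Y>t$ forces $1-U\leq\int_t^\infty w$, and similarly on the left. Hence $\cS$ is compact and contains every stationary data process with i.i.d.\ uniform PITs.

\begin{theorem}\label{thm:main}
Let the predictor be regular.

\noindent{\rm(i)} $\cS=\{\mu\}$ if and only if $\Lambda^*=0$.

\noindent{\rm(ii)} Let $\eps>0$. Every neighbourhood of $\mu$ in $\cS$ contains an ergodic $\nu$ with $K(\nu)\geq\Lambda(\mu)-\eps$, and on some neighbourhood $K\leq\Lambda(\mu)+\eps$.

\noindent{\rm(iii)} Suppose $\Lambda(\mu)>0$. For every $\beta\in(0,1)$ there are an ergodic $\nu\in\cS$ and a bounded increasing step function $h$ such that
\[\bE_\nu\big[h(Y_0)\,(\1_{(Y_1\leq Q(Z_0,\beta))}-\beta)\big]>0.\]
In particular $Q(Z_0,\beta)$ is not the true conditional VaR.
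\end{theorem}

Both alternatives occur. The predictor $Q(z,u)=a\sin z+\Phi^{-1}(u)$, with $m=1$ and $a>0$, is regular, and it is stable for $a\leq1$. Under $\mu$ the law of $Y_0$ modulo the period of the cosine has a density bounded independently of $a$. So $\Lambda(\mu)=(\log a+\bE_\mu\log|\cos Y_0|)^+$ is positive for large $a$.

\subsection{Two lemmas}
In this subsection and the next, $Z_0$ has law $\pi$ and coordinates $Y_{1-m},\ldots,Y_0$. The process evolves by \eqref{loop}, and $\cF_k=\sigma(Z_0,U_1^k)$. The PITs need not be independent of $Z_0$.

Call a probability density on $(0,1)$ \emph{$(C,\delta)$-flat} if it is bounded by $C$ and its distribution function is within $\delta$ of the identity. The first lemma says that instability survives when the PITs are drawn from flat densities, even if these are chosen in the light of the whole past.

\begin{lemma}\label{lem:persist}
For every $C\geq1$ and $\theta>0$ there is $\delta(C,\theta)>0$ with the following property. If $\delta\leq\delta(C,\theta)$ and each $U_{k+1}$ has a $(C,\delta)$-flat conditional density given $\cF_k$, then
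\[\liminf_{n\to\infty}\frac1n\,\bE\log\Gamma(M_n(Z_0))\geq\Lambda(\mu)-\theta.\]
\end{lemma}

The second says that instability produces information at a \emph{fixed} resolution.

\begin{lemma}\label{lem:info}
For every $\theta>0$ there are $r>0$ and $c<\infty$ with the following property. If the $U_k$ are i.i.d.\ uniform and $A_k=\lfloor Y_k/r\rfloor$, then for all $n$
\[I(Z_0;\,U_1^n,A_{1-m}^n)\geq\bE\log\Gamma(M_n(Z_0))-n\theta-c.\]
\end{lemma}

The proofs are in Appendices \ref{app:persist} and \ref{app:info}.

\subsection{Writing the state into the PITs}\label{code}
Fix $\theta\in(0,1)$ and take $r$ from Lemma \ref{lem:info}. Let $B_k$ be $A_k$ truncated to $\{-R,\ldots,R\}$. We choose the integer $R\geq1$ so that
\begin{equation}\label{clip}
H(A_k|B_k)\leq\theta\quad\text{whenever $U_k$ is uniform.}
\end{equation}
This is possible because, with $T=|A_k-B_k|$,
\[H(A_k|B_k)\leq H(T)\leq H(\1_{(T>0)})+\bE[\1_{(T>0)}\log(2T^2)],\]
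and by \eqref{tail} and (R2) the right side tends to zero uniformly as $R\to\infty$.

Fix a block length $N$ and put $X_j=B_{(j-1)N+1}^{jN}$. It takes values in a finite set $\cX$. A \emph{code} is a measurable family of densities $\rho(\cdot\,|x,p)$ on $(0,1)$, indexed by $x\in\cX$ and by probability vectors $p$ on $\cX$, such that
\begin{equation}\label{match}
\sum_xp(x)\rho(u|x,p)=1\quad\text{for a.e. }u.
\end{equation}
This is the requirement behind posterior matching in feedback communication \citep{sf11}.

Given a code, define a law $\bP$ recursively. Draw $Z_0$ from $\pi$ and $U_1^N$ independently and uniformly. Once the process is defined up to time $jN$, let $p_j$ be the conditional law of $X_j$ given
\[\cH_j=\sigma(X_1^{j-1},U_1^{jN}).\]
Conditionally on $\cF_{jN}$, draw $U_{jN+1}$ from $\rho(\cdot\,|X_j,p_j)$. Draw the next $N-1$ PITs independently and uniformly.

\begin{proposition}\label{prop:code}
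Under $\bP$ the PITs are i.i.d.\ uniform. If all the densities of the code are $(C,\delta)$-flat with $\delta\leq\delta(C,\theta)$, then
\begin{equation}\label{supply}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\bE H(p_j)\geq N(\Lambda(\mu)-3\theta).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{match}, $U_{jN+1}$ is uniform given $\cH_j$, which contains all earlier PITs. This proves the first claim.

The conditional law of the $j$th block of PITs given $\cF_{(j-1)N}$ depends only on $X_1^{j-1}$ and the earlier PITs. Given these, the block carries no information about $Z_0$. Applying the chain rule alternately to the blocks of PITs and to the $X_j$, we get
\[I(Z_0;\,U_1^{nN},X_1^n)\leq\sum_{j=1}^nH(X_j|\cH_j)=\sum_{j=1}^n\bE H(p_j).\]
By \eqref{clip},
\[I(Z_0;\,U_1^{nN},A_{1-m}^{nN})\leq I(Z_0;\,U_1^{nN},X_1^n)+H(A_{1-m}^0)+nN\theta,\]
and $H(A_{1-m}^0)$ is finite by (R2). Lemmas \ref{lem:info} and \ref{lem:persist} bound the left side below by $nN(\Lambda(\mu)-2\theta)-o(n)$.
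\end{proof}

It remains to make the process stationary. Assume that the code is flat as in the proposition. Average the laws of the process shifted by $N,2N,\ldots,nN$, and let $\nu_0$ be a weak limit point, which exists by \eqref{tail}. It is invariant under the $N$-step shift and has i.i.d.\ uniform PITs. Let $\nu\in\cS$ be the average of its $N$ shifts, and write $X=B_{1-N}^0$. We need four facts.

\smallskip\noindent(a) \emph{If each $\phi(x,\cdot)$ is Lebesgue integrable, then along the chosen subsequence}
\[\frac1n\sum_{j=1}^n\bE\,\phi(X_j,U_{jN+1})\to\bE_{\nu_0}\phi(X,U_1).\]
Indeed each PIT is uniform under all these laws, so the $\phi(x,\cdot)$ may be approximated in $L^1$ by bounded continuous functions. Each loss has a density at most $Cw$, so $X$ is $\nu_0$-a.s.\ a continuous function of the path.

\smallskip\noindent(b) \emph{Under $\nu$, $\sup_t|\bP_\nu[U_1\leq t|\cG_0]-t|\leq\delta$ a.s.} This property is equivalent to the inequalities $|\bE[h(\1_{(U_1\leq t)}-t)]|\leq\delta\,\bE h$ for bounded continuous functions $h\geq0$ of a finite past, and these pass to averages and limits. For the same reason, laws in $\cS$ satisfying (b) converge to $\mu$ as $\delta\to0$: the set $\cS$ is compact, and any limit point has $K=0$.

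\smallskip\noindent(c) \emph{$NK(\nu)\geq\bE_{\nu_0}\KL(\law(U_1|\cG_0)\,\|\,\Leb)$.} Realise $\nu$ by applying a uniform random shift $\Theta\in\{0,\ldots,N-1\}$ to $\nu_0$. The numbers $I(\Theta;U_k|\cG_{k-1})$ do not depend on $k$ and have sum at most $\log N$, so they vanish. Thus $K(\nu)$ is unchanged by conditioning on $\Theta$, and we keep only the term $\Theta=0$.

\smallskip\noindent(d) \emph{Almost every ergodic component of $\nu$ lies in $\cS$ and satisfies {\rm(b)}, and $K(\nu)$ is the average of $K$ over the components.} This holds because the i.i.d.\ law is ergodic and the invariant $\sigma$-field is contained in $\cG_0$ up to null sets.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part} (ii). By \eqref{dom}, the variable $\log\Gamma(M_n(Z_0))$ is uniformly integrable over $\cS$, so its expectation is continuous on $\cS$. Hence $\Lambda$ is upper semicontinuous there, and the upper bound follows from Theorem \ref{thm:upper}.

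For the lower bound, we need a code whose effect can be detected without knowing $p_j$, since $p_j$ may be lost in the limit. We use an exponential race, as in \citet{leg18}. Choose $\tau<\min(1/|\cX|,1/e)$ with $|\cX|\tau\log(1/\tau)\leq\frac12$. Put $C=1/\tau$ and take an integer $q\geq1/\delta(C,\theta)$. Let $e_x(u)$, $x\in\cX$, be measurable functions of period $1/q$ which, under Lebesgue measure on $(0,1)$, are independent standard exponential variables.

Given $p$, let $\cX_p=\{x:p(x)\geq\tau\}$, and let $x^*(u)$ minimise $e_x(u)/p(x)$ over $\cX_p$. Then $x^*=x$ with probability $p(x)/p(\cX_p)$. On that event $e_x$ is conditionally exponential with mean $p(x)/p(\cX_p)$. Define
\[\rho(u|x,p)=\begin{cases}\dfrac{p(\cX_p)}{p(x)}\,\1_{(x^*(u)=x)},&x\in\cX_p,\\[2mm] 1,&x\notin\cX_p.\end{cases}\]
This is a code, and by periodicity its densities are $(C,1/q)$-flat. Jensen's inequality gives
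\[\bE[-\log e_{X_j}(U_{jN+1})\,|\,\cH_j]\geq\sum_{x\in\cX_{p_j}}p_j(x)\log\frac{p_j(\cX_{p_j})}{p_j(x)}\geq H(p_j)-1,\]
where the last step uses the choice of $\tau$ and the bound $-t\log t\leq1/e$. By (a) and \eqref{supply},
\[\bE_{\nu_0}[-\log e_X(U_1)]\geq N(\Lambda(\mu)-3\theta)-1.\]
Now $X$ is $\cG_0$-measurable, and $\int_0^1e_x(u)^{\theta-1}du=\int_0^\infty t^{\theta-1}e^{-t}dt\leq1/\theta$. Apply \eqref{dv} conditionally on $\cG_0$, with $\phi=-(1-\theta)\log e_X$. Together with (c) this gives
\[K(\nu)\geq(1-\theta)\Big(\Lambda(\mu)-3\theta-\frac1N\Big)-\frac1N\log\frac1\theta.\]
Choose first $\theta$ and then $N$ so that the right side exceeds $\Lambda(\mu)-\eps$. The integer $q$ is still free to be as large as we please. By (b) and (d), an ergodic component of $\nu$ has the required properties.

\smallskip\emph{Part} (iii). Take $\theta<\min(1,\Lambda(\mu)/3)$ and $N=1$, so that $\cX=\{-R,\ldots,R\}$. Let $\ell(u)=\1_{(u\leq\beta)}-\beta$ and $\delta=\min(1,\delta(2,\theta))$. With $\bar p$ the mean of $p$, the code
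\[\rho(u|x,p)=1+\frac{\delta}{2R}(x-\bar p)\,\ell(u)\]
is $(2,\delta)$-flat, and
\[\bE[X_j\,\ell(U_{j+1})]=\frac{\delta\beta(1-\beta)}{2R}\,\bE\operatorname{Var}(p_j).\]
Entropy is continuous on the simplex and vanishes wherever the variance does. So \eqref{supply} implies that the averages of $\bE\operatorname{Var}(p_j)$ have a positive lower limit. By (a), $\bE_\nu[B_0\,\ell(U_1)]>0$. The same holds for some ergodic component in $\cS$, and $B_0$ is a bounded increasing step function of $Y_0$.

\smallskip\emph{Part} (i). If $\Lambda^*=0$, Theorem \ref{thm:upper} gives $K=0$ on $\cS$, so $\cS=\{\mu\}$. Conversely, if $\cS=\{\mu\}$ then $\Lambda(\mu)=0$ by part (ii). It is therefore enough to find $\nu\in\cS$ with $\Lambda(\nu)\geq\Lambda^*$. We use a standard argument for subadditive functions \citep[cf.][]{cao06}.

Let $U_1^n$ be i.i.d.\ uniform. Choose $Z_0$ as a measurable function of $U_1^n$ so that $\log\Gamma(M_n(Z_0))$ is within $1$ of its supremum. By \eqref{tail}, the averages of the $n$ shifts of this process have a limit point $\nu\in\cS$ as $n\to\infty$. Let $M_{k,N}$ be the Jacobian of the $N$ steps following time $k$. Cut the time interval into blocks of length $N$, and average over the $N$ possible offsets. Submultiplicativity and \eqref{dom} give
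\[n\Lambda^*-1\leq\bE\log\Gamma(M_n(Z_0))\leq\frac1N\sum_{k=0}^{n-N}\bE\log\Gamma(M_{k,N})+O(N).\]
Divide by $n$ and pass to the limit, using the uniform integrability supplied by \eqref{dom}. We obtain $\Lambda^*\leq N^{-1}\bE_\nu\log\Gamma(M_N(Z_0))$ for every $N$, as required.\hfill$\square$

\section{Scope of the results}\label{sec:scope}
\noindent(i) \emph{One level is not enough.} Take a constant predictor, which is stable, and i.i.d.\ binary variables $a_k$ with mean $\beta$. Place $U_k$ in $(0,\beta)$ if $a_k=1$ and in $(\beta,1)$ otherwise. Within that interval, draw it uniformly from the lower fraction $\beta$ if $a_{k+1}=1$, and from the remainder otherwise. The exceedances at level $\beta$ are i.i.d.\ with the right frequency, yet each is known a day in advance. This is why we test the whole PIT.

\smallskip\noindent(ii) \emph{Expected shortfall.} When $K=0$ every risk measure computed from the forecast is correct, including expected shortfall. A small positive $K$ controls exceedance probabilities but not expected shortfall, for which Davis's warning about unobserved tails still applies. Our results concern limiting frequencies and give no sample sizes.

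\smallskip\noindent(iii) \emph{Other inputs.} Predictors driven by covariates or by private randomisation fall outside Definition \ref{def:pred}.

\smallskip\noindent(iv) \emph{The global worst case.} For regular predictors we have proved
\[\Lambda(\mu)\leq\sup_{\nu\in\cS}K(\nu)\leq\Lambda^*,\]
and that the last two quantities vanish together. We do not know whether they are always equal. The sharp lower bound near $\mu$ uses fine-scale distortions of the forecast density, and we do not determine the largest possible VaR error in part (iii).

\appendix
\section{Persistence of instability}\label{app:persist}
We prove Lemma \ref{lem:persist}. We may assume that $\lambda=\Lambda(\mu)$ is positive. Let $j$ be the number of positive exponents of $\mu$ and put $T=\wedge^jJ$. The products
\[T_n=T(Z_{n-1},U_n)\cdots T(Z_0,U_1)\]
have top exponent $\lambda$ under $\mu$, and $\|T_n\|\leq\Gamma(M_n)$. The matrix $J$ is a companion matrix, so $|\det J|=|\partial Q/\partial z_1|$ and $\|J^{-1}\|\leq\|J\|^{m-1}/|\det J|$. By (R1) and (R3), the function $\gamma=\log^+\|T\|+\log^+\|T^{-1}\|$ is integrable for $W\otimes\Leb$.

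\smallskip\emph{Step 1: removing the slow directions.} This step follows \citet{fk83} and \citet[Ch.~III]{kif86}. Let $\bP_z$ be the law of the model started at $z$. All statements are for $\pi$-almost every $z$.

By Oseledets' theorem, $\bP_z$-a.s.\ the vectors $v$ with $\limsup n^{-1}\log|T_nv|<\lambda$ form a proper subspace $V$, and $n^{-1}\log|\det T_n|$ tends to the sum of all the exponents. Hadamard's inequality, applied to a basis adapted to the Oseledets filtration, then shows that
\begin{equation}\label{osel}
n^{-1}\log\operatorname{dist}(T_nv,T_nV)\to\lambda\qquad(v\notin V).
\end{equation}
Put $\phi(z,v)=\bP_z[v\in V]$ and $E(z)=\{v:\phi(z,v)=1\}$. This is a proper subspace. It is measurable in $z$, being the kernel of the expected orthogonal projection onto $V^\perp$. The Markov property gives
\[\phi(Z_n,T_nv)=\bP_z[v\in V\,|\,U_1^n].\]
Hence $T_1E(Z_0)\subset E(Z_1)$ a.s. Since $T_1$ is invertible and $Z$ is ergodic, $\dim E$ is a.e.\ constant and the inclusion is an equality.

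We claim that $\phi(z,v)=0$ for $v\notin E(z)$. First, $\phi^*(z)=\sup_{v\notin E(z)}\phi(z,v)$ is less than $1$. Otherwise choose $v_i\notin E(z)$ with $\phi(z,v_i)>1-2^{-i}$. The spaces $\operatorname{span}\{v_i:i\geq l\}$ are eventually constant in $l$, and by the Borel--Cantelli lemma their limit lies in $V$ a.s. It thus lies in $E(z)$, a contradiction. Now for $v\notin E(z)$ we have $\phi(Z_n,T_nv)\leq\phi^*(Z_n)$. The left side tends to $\1_{(v\in V)}$ by martingale convergence. The right side has lower limit less than $1$ by recurrence. This proves the claim.

Choose measurable orthonormal bases of the spaces $E(z)^\perp$. Let $\bar T(z,u)$ be the matrix of the map induced by $T(z,u)$ on the quotients by $E$, and let $\bar T_n$ be the corresponding products. Then $\|\bar T_n\|\leq\|T_n\|$, and $|\log|\bar Tv||\leq\gamma$ for unit vectors $v$. Since $E(Z_n)=T_nE(z)\subset T_nV$, the claim and \eqref{osel} show that
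\begin{equation}\label{all}
n^{-1}\log|\bar T_nv|\to\lambda\quad\bP_z\text{-a.s., for each }v\neq0.
\end{equation}

\smallskip\emph{Step 2: compactness.} If the lemma fails, there are laws $\bP^i$ with $(C,\delta_i)$-flat conditional densities, where $\delta_i\to0$, and times $n_i\to\infty$ such that
\begin{equation}\label{bad}
n_i^{-1}\,\bE^i\log\Gamma(M_{n_i}(Z_0))<\lambda-\theta.
\end{equation}
On each $\cF_k$ these laws are absolutely continuous with respect to the model, so $\bar T_k$ is still the quotient of $T_k$. Fix a unit vector $v_0$ and put $v_k=\bar T_kv_0/|\bar T_kv_0|$. Let $\eta_i$ be the average over $0\leq k<n_i$ of the laws of $(Z_k,v_k,U_{k+1})$ under $\bP^i$.

By (R2), the $(z,u)$-marginal of $\eta_i$ is at most $C^{m+1}W\otimes\Leb$. So a subsequence converges weakly, to $\eta$ say. By this domination and Lusin's theorem, integrals also converge for every continuous function of $(z,v,u,\bar T(z,u))$ that is bounded by a multiple of $1+\gamma$.

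As $v_k$ is $\cF_k$-measurable and $\delta_i\to0$, we have $\eta=\eta_0(dz,dv)\,du$. The averaged laws of $(Z_k,v_k)$ and of $(Z_{k+1},v_{k+1})$ differ by $O(1/n_i)$. Hence $\eta_0$ is invariant for the Markov chain
\[(z,v)\mapsto\big(\Psi(z,U),\ \bar T(z,U)v/|\bar T(z,U)v|\big),\qquad U\text{ uniform},\]
and its first marginal must be $\pi$. The ergodic theorem and \eqref{all} give $\int\log|\bar Tv|\,d\eta=\lambda$. But
\[\int\log|\bar Tv|\,d\eta_i=n_i^{-1}\,\bE^i\log|\bar T_{n_i}v_0|,\]
which is less than $\lambda-\theta$ by \eqref{bad}. This is a contradiction.\hfill$\square$

\section{Information at a fixed resolution}\label{app:info}
We prove Lemma \ref{lem:info}. Volume estimates of the kind below were used for deterministic maps by \citet{koz98} and \citet{bur20}. They rest on the following result, in which $\bB_t$ is the closed ball of radius $t$ about the origin of $\bR^m$.

\begin{theorem}[\citealt{yom87}, Theorem 2.1; see also \citealt{gro87}]\label{thm:yom}
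For each $s\geq1$ there is a constant $\kappa=\kappa(s,m)\geq1$ such that the following holds for $1\leq j\leq m$. Let $g:\bB_2\to\bR^m$ and $\sigma:[0,1]^j\to\bB_2$ be $C^s$ maps whose derivatives of orders $1,\ldots,s$ are bounded by $b\geq2$ and by $1$ respectively. Then $(g\circ\sigma)^{-1}(\bB_1)$ is covered by the images of at most $\kappa b^{3m/s}$ maps $\psi:[0,1]^j\to[0,1]^j$ of class $C^s$, such that each $g\circ\sigma\circ\psi$ takes values in $\bB_2$ and has derivatives of orders $1,\ldots,s$ bounded by $1$.
\end{theorem}

(Yomdin's bound is a constant times $b^{2j/s}$ times a power of $\log b$, which is stronger than we need.)

Choose $s$ with $(3m/s)\,\bE\log L(U_1)\leq\theta/3$, and then $N$ with $\log(2^{3m/s}\kappa)\leq N\theta/3$. Let $f_i$ be the map of the state space defined by steps $(i-1)N+1,\ldots,iN$ of \eqref{loop}. For $0<\eps\leq1$ put
\[b_i=\max\Big(2,\ \max_{1\leq t\leq s}\eps^{t-1}\sup_z\|D^tf_i(z)\|\Big).\]
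This is a function of the $i$th block of PITs only. Its logarithm is integrable, by (R1) and the chain rule. As $\eps\downarrow0$ it decreases to a limit which is at most twice the product of the $L(U_k)$ over the block. We can therefore fix $\eps$ so that
\begin{equation}\label{pieces}
\bE\log(\kappa b_i^{3m/s})\leq N\theta.
\end{equation}
Put $r=\eps/\sqrt m$. Below, $c$ denotes constants that do not depend on $n$ or on the joint law of $Z_0$ and the PITs. By \eqref{dom} it suffices to treat $n=lN$.

Write $\omega=(U_1^n,A_{1-m}^n)$. Let $\Delta(\omega)$ be the set of initial states that produce the symbols $A_{1-m}^n$ when driven by $U_1^n$. We claim that
\begin{equation}\label{vol}
\int_{\Delta(\omega)}\Gamma(M_n(z))\,dz\leq c\prod_{i=1}^l\kappa b_i^{3m/s}.
\end{equation}
Fix one orbit $(z_k^*)$ starting in $\Delta(\omega)$. Every other such orbit stays within $\eps$ of it up to time $n$. The rescaled maps
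\[g_i(x)=\eps^{-1}\big(f_i(z^*_{(i-1)N}+\eps x)-z^*_{iN}\big)\]
have derivatives of orders $1,\ldots,s$ bounded by $b_i$. The derivative of $g=g_l\circ\cdots\circ g_1$ at $x$ is $M_n(z_0^*+\eps x)$. The rescaled set $\Delta(\omega)$ is contained in the set $\Delta'$ of points of $\bB_1$ whose $l$ successive images all lie in $\bB_1$.

Take a set $\alpha$ of $j\geq1$ coordinates, and slice $\bB_1$ by planes parallel to the corresponding axes. Each slice is covered by a bounded number of $j$-dimensional cubes of side $1/\sqrt m$ lying in $\bB_2$. Let $\sigma$ be the affine parametrisation of one of them. Applying Theorem \ref{thm:yom} successively to $g_1,\ldots,g_l$, we cover $\sigma^{-1}(\Delta')$ by the images of at most $\prod_i\kappa b_i^{3m/s}$ maps $\psi$ with $\|D(g\circ\sigma\circ\psi)\|\leq1$. By the change of variables inequality, the integral of $|\wedge^jD(g\circ\sigma)|$ over the image of each $\psi$ is at most $1$.

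Let $\mathbf e_\alpha$ be the exterior product of the basis vectors in $\alpha$. Integrating over the slices gives
\[\int_{\Delta'}|(\wedge^jDg)\,\mathbf e_\alpha|\,dx\leq c\prod_i\kappa b_i^{3m/s}.\]
Since $\Gamma(M)\leq1+\sum_{\alpha\neq\emptyset}|(\wedge^{|\alpha|}M)\,\mathbf e_\alpha|$, this proves \eqref{vol}.

Finally, the conditional law $\pi_\omega$ of $Z_0$ given $\omega$ is carried by $\Delta(\omega)$. By \eqref{dv},
\[\KL(\pi_\omega\,\|\,\pi)\geq\int\log\Gamma(M_n(z))\,\pi_\omega(dz)-\log\int_{\Delta(\omega)}\Gamma(M_n(z))\,\pi(dz).\]
The density of $\pi$ is bounded, so \eqref{vol} applies to the last integral. Taking expectations and using \eqref{pieces}, we obtain
\[I(Z_0;\omega)\geq\bE\log\Gamma(M_n(Z_0))-n\theta-c,\]
which completes the proof.\hfill$\square$

\end{document}
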